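# On the running time of coupling from the past for Markov random fields: a counting proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Häggström and Nelander bounded the running time of coupling from the past for a finite-valued Markov random field on a graph with $N$ vertices and maximum degree $d$. If the random-scan Gibbs sampler is implemented as a multigamma coupler with parameter $\gamma>d/(d+1)$, the expected coalescence time is at most $N(1+\ln N)/(\gamma-(1-\gamma)d)$. We prove this by a short, self-contained counting argument, which uses no martingale, drift estimate or exponential tail bound. The argument needs only $(1-\gamma)d<1$, and bounds the expected coalescence time by the coupon collector's mean divided by $1-(1-\gamma)d$.

## 1. Introduction

A Markov chain that is run for a fixed time usually gives only an approximate sample from its stationary distribution. Propp and Wilson [12] showed how to get an exact one by **coupling from the past** (CFTP). Häggström and Nelander [6], and independently Huber (see [8]), adapted the method to Markov random fields without monotonicity, by recording at each vertex a set of values that are still possible. The algorithm stops when all these sets are singletons, and the question is how long this takes.

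The main theoretical result of [6], its Theorem 7.1, is an explicit $O(N\log N)$ bound on the expected time for a system of $N$ vertices with sufficiently weak interactions. There are two established routes to bounds of this kind. Both follow the number of vertices that have not yet coalesced.

(i) In [6], the probabilities that this number goes up and down are estimated. The estimates are used to build a supermartingale from harmonic sums, and optional stopping is applied.

(ii) Huber [8], for several particular models, shows that the mean of this number decays geometrically, and applies Markov's inequality. Péron and Budzynski [11] do likewise for Ising spin glasses. To reach the expectation bound of [6] along these lines, one must also truncate and sum the tail estimate, or appeal to the multiplicative drift theorem [1].

Our proof is a direct count, modelled on the coupon collector's problem. Reading the updates backwards from time 0, we keep a list of the vertices whose values are still needed. A list of length $n$ is hit after $N/n$ steps on average. The ordinary collector needs one hit at each length. We need at most $M$ on average, where

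$$M\le 1+(1-\gamma)d\,M,$$

because a list that has shrunk below length $n$ must grow again before it can have length $n$. This inequality takes the place of both the drift computation and its conversion into an expected time.

The ingredients have been used before. The list is the backward sketch process of Galves *et al.* [4, 5], a relative of the clan of ancestors of Ferrari *et al.* [3]. It is usually analysed by comparison with a branching process; see Faipeur [2] for the multigamma case. Balancing upward and downward crossings of a level is a classical device for birth and death chains and queues; see e.g. Kelly [9]. The condition $(1-\gamma)d<1$ is the high noise condition of Häggström and Steif [7]. What we have not found in the literature is the use of a crossing count on the list to bound the running time.

Section 2 describes the algorithm, Section 3 contains the theorem and its proof, and Section 4 comments on their scope.

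## 2. The algorithm

Let $G$ be a finite graph with vertex set $V$, size $N=|V|$ and maximum degree $d$, and write $\partial v$ for the set of neighbours of $v$. Let $S$ be a finite set, and let $X$ be an $S^V$-valued **Markov random field** on $G$. In particular, the conditional distribution of $X(v)$ given all other values depends only on $X(\partial v)$.

The **Gibbs sampler** is driven by independent random variables $U_t$ and $W_t$, $t=-1,-2,\ldots$, with $U_t$ uniform on $[0,1]$ and $W_t$ uniform on $V$. If its state at time $t$ is $\xi$, then its state at time $t+1$ is obtained by giving the vertex $W_t$ the value $f_{W_t}(\xi,U_t)$. Here the functions $f_v:S^V\times[0,1]\to S$ are chosen to produce the conditional distributions of $X$. As in [6], $f_v(\xi,u)$ is assumed to depend on $\xi$ only through $\xi(\partial v)$.

The implementation is a **multigamma coupler** with parameter $\gamma\in(0,1]$ if, for every $v$ and every $u\le\gamma$, the value $f_v(\xi,u)$ does not depend on $\xi$ at all. This notion goes back to Murdoch and Green [10].

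The CFTP algorithm runs a chain $\{\mathcal X_t\}$ that assigns a nonempty set $\mathcal X_t(v)\subseteq S$ to each vertex. All sets equal $S$ at the starting time. From time $t$ to time $t+1$, only the set at $v=W_t$ changes, and it becomes

$$\mathcal X_{t+1}(v)=\{f_v(\xi,U_t):\ \xi(w)\in\mathcal X_t(w)\text{ for all }w\in V\}.\tag{2.1}$$

Call a vertex **coalesced** when its set is a singleton. The two assumptions on $f_v$ show that the updated vertex $W_t$ is coalesced at time $t+1$ in each of the following cases:

(a) $U_t\le\gamma$;

(b) all neighbours of $W_t$ are coalesced at time $t$.

The **coalescence time** $T_*$ is the smallest $t$ such that the chain started at time $-t$ has every vertex coalesced at time 0, with $T_*=\infty$ if there is no such $t$.

## 3. Convergence rates

**Theorem 3.1.** *Consider the above algorithm for a Markov random field on a graph with $N$ vertices and maximum degree $d$, implemented as a multigamma coupler with parameter $\gamma$. If $(1-\gamma)d<1$, then*

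$$E[T_*]\ \le\ \frac{1}{1-(1-\gamma)d}\,\sum_{n=1}^N\frac Nn.\tag{3.1}$$

*In particular, if $\gamma>d/(d+1)$, then*

$$E[T_*]\ \le\ \frac{N(1+\ln N)}{\gamma-(1-\gamma)d}.\tag{3.2}$$

The second statement is Theorem 7.1 of [6]. It follows from the first, since $\gamma>d/(d+1)$ gives $0<\gamma-(1-\gamma)d\le1-(1-\gamma)d$, and $\sum_{n=1}^N 1/n\le1+\ln N$.

**Proof.** Start with the list $A_0=V$. At step $t=1,2,\ldots$, form the set $A_t$ from $A_{t-1}$ as follows. If $W_{-t}$ is not on the list, do nothing. If it is, delete it; if moreover $U_{-t}>\gamma$, call the deletion *bad* and then add the neighbours of $W_{-t}$ to the list.

By (a) and (b), if all of $A_t$ is coalesced at time $-t$, then all of $A_{t-1}$ is coalesced at time $-t+1$. Iterating this, we see that $A_t=\emptyset$ implies $T_*\le t$.

Fix $K$ and consider the first $K$ steps. Let $D_n$ be the number of deletions made from a list of length $n$, and let $B_n$ be the number of these that are bad (both are 0 for $n\le0$). Since $A_{t-1}$, $W_{-t}$ and $U_{-t}$ are independent, we have for $1\le n\le N$ that

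$$E[D_n]=\frac nN\sum_{t=0}^{K-1}P(|A_t|=n)\qquad\text{and}\qquad E[B_n]=(1-\gamma)E[D_n].$$

Between two consecutive deletions at length $n$, the length must rise from below $n$ to at least $n$. The additions that follow a bad deletion at length $k$ take the length from $k-1$ to at most $k-1+d$, so they can cause such a rise only if $n-d<k\le n$. Therefore

$$D_n\ \le\ 1+\sum_{n-d<k\le n}B_k.$$

Put $M=\max_nE[D_n]$, which is at most $K$ and hence finite. Taking expectations gives $M\le1+(1-\gamma)dM$, that is, $M\le1/(1-(1-\gamma)d)$. Thus

$$\sum_{t=0}^{K-1}P(T_*>t)\ \le\ \sum_{t=0}^{K-1}P(A_t\ne\emptyset)\ =\ \sum_{n=1}^N\frac Nn\,E[D_n]\ \le\ \frac1{1-(1-\gamma)d}\sum_{n=1}^N\frac Nn.$$

Letting $K\to\infty$ proves (3.1). ∎

## 4. Concluding remarks

To save work in each iteration, [6] also allows the set in (2.1) to be replaced by a larger one. A running time bound then needs some restriction, since one could always return $S$. The proof in [6] uses case (a), together with coalescence of the updated vertex in the following special case of (b):

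(b′) $W_t$ and all its neighbours are coalesced at time $t$.

Our proof covers all such rules as well. After a bad deletion, put the deleted vertex back on the list along with its neighbours. At most $d+1$ vertices are added, so the argument applies with $d+1$ in place of $d$. Since

$$1-(1-\gamma)(d+1)=\gamma-(1-\gamma)d,$$

we again obtain (3.2) whenever $\gamma>d/(d+1)$. This also accounts for the difference between the denominators in (3.1) and (3.2). The starting sets play no part in the proof, so they too may be chosen differently.

The bound (3.1) is attained when $\gamma=1$ and $|S|\ge2$, because $T_*$ is then the time taken to select every vertex at least once.

Finally, the count is aimed at the expectation, which is the quantity bounded in [6]. If exponential tail bounds are wanted, route (ii) of the introduction gives them directly.
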